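# Limits of Time-Invariant Dissipativity for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a linear time-invariant method can minimize an $L$-smooth convex function. The method may have unbounded memory and may be tuned to the target accuracy. Starting at distance $R$ from a minimizer, the best such method needs $\Theta(\epsilon^{-1/2}\log(1/\epsilon))$ iterations to reach and keep an error of $\epsilon LR^2$. Time invariance therefore costs exactly one logarithm relative to Nesterov's method. The leading constant lies between $1/8$ and $1/4$. We show that it equals $1/4$ for methods with nonnegative weights, and also for guarantees of the kind produced by an exponential dissipation inequality. In both cases, the triple momentum method applied to a regularized objective is asymptotically optimal.

## 1. Introduction

Nesterov's method minimizes a smooth convex function to accuracy $\epsilon$ in $O(\epsilon^{-1/2})$ iterations, using a momentum coefficient that changes at every step (Nesterov, 2004). Hu & Lessard (2017) explain this rate through energy dissipation. One linear matrix inequality (LMI) suffices for their linear rates and for their $O(1/k)$ rate. Their $O(1/k^2)$ rate uses a time-varying system and infinitely many LMIs, which they note collapse to one when the weights are geometric. This raises a question. *If the accuracy is fixed in advance, how much acceleration can a time-invariant system, or a single dissipation inequality, deliver on convex functions?*

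Two lines of work bear on this question. The first gives lower bounds. Arjevani & Shamir (2016) rule out rates $O(1/k^{\alpha})$ with $\alpha>1$ for stationary finite-memory methods whose coefficients depend only on $L$. This does not cover coefficients that depend on $\epsilon$. For those, the best lower bound we know of is the oracle complexity, which is of order $\epsilon^{-1/2}$ (Drori, 2017).

The second gives reductions. Adding a quadratic regularizer and using constant momentum yields a time-invariant method with complexity $O(\epsilon^{-1/2}\log(1/\epsilon))$. Allen-Zhu & Hazan (2016) remove the logarithm by shrinking the regularizer over time.

In this paper, we prove that no time-invariant design removes the logarithm. Every such method needs at least $(\frac18-o(1))\epsilon^{-1/2}\log(1/\epsilon)$ iterations (Theorem 7), and one dissipation inequality certifies the constant $\frac14$ (Theorem 3). The constant $\frac14$ is optimal among exponential guarantees (Theorem 12) and among methods with nonnegative weights (Theorem 14). When neither condition holds, we leave a factor of two open.

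The strongly convex case is different. There, the time-invariant triple momentum method (Van Scoy et al., 2018) attains the optimal asymptotic rate (Drori & Taylor, 2022). With a special initialization, it is minimax optimal at every horizon for one criterion (Vernimmen et al., 2026). Our hard functions build on the chains of Nesterov (2004) and Drori & Taylor (2022). The new ingredient is a one-sided force at the start, which drives these chains with far more energy than an accelerated time-varying method would give them.

## 2. Preliminaries

### 2.1 Notation

We rescale so that $L=1$. Logarithms are natural, $t_+=\max(t,0)$, and $t_-=(-t)_+$. Let $f$ be convex and $1$-smooth, with minimizer $x_\star$ and minimum $f_\star$. To a point $y$ we associate
$$g=\nabla f(y),\qquad x=y-g,\qquad \nu=f(y)-f_\star-\tfrac12\|g\|^2 .$$
For any two points $y,y'$, the descent lemma and co-coercivity (Nesterov, 2004, Theorem 2.1.5) read
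$$f(x)-f_\star\le\nu,\qquad \nu'\ge \nu+\langle g,x'-x\rangle. \tag{1}$$

We use two classical representations.

**Herglotz** (Duren, 1983). Let $q(w)=1+\sum_{j\ge1}q_jw^j$ have real coefficients and positive real part on the unit disk. Then there is a probability measure $\mathfrak m$ on $[-\pi,\pi]$ such that, for $j\ge1$ and $0\le w<1$,
$$q_j=2\int\cos j\varphi\,d\mathfrak m,\qquad q(w)=\int\frac{1-w^2}{|1-we^{i\varphi}|^2}\,d\mathfrak m. \tag{2}$$
Also $\frac{1-|w|}{1+|w|}\le\operatorname{Re}q\le|q|\le\frac{1+|w|}{1-|w|}$ throughout the disk.

**Cauer** (1932). Let $F$ be analytic with $\operatorname{Re}F\ge0$ on $\operatorname{Re}z>0$, and real on the positive axis. Then, for some measure $\mu\ge0$ on $[0,\infty)$,
$$F(z)=bz+\int\frac{2z}{z^2+\omega^2}\,d\mu(\omega),\qquad b=\lim_{z\to+\infty}\frac{F(z)}z\ge0. \tag{3}$$

### 2.2 Time-Invariant Methods

A *time-invariant method* is a real sequence $h_0=1,h_1,h_2,\dots$, called its weights. From a starting point $y_0$ it generates
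$$y_k=y_0-\sum_{j<k}h_{k-j}g_j,\qquad g_k=\nabla f(y_k),\qquad x_k=y_k-g_k. \tag{4}$$

This covers every model $\xi_{k+1}=A\xi_k+Bg_k$, $y_k=C\xi_k$ whose blocks are multiples of the identity and which starts from rest, meaning $A\xi_0=\xi_0$. The number of blocks is arbitrary, and one block may store $y_0$. The transfer functions and the step response are
$$G(w)=\sum_{j\ge0}h_jw^j,\qquad H=G-1,\qquad s_k=h_0+\dots+h_k .$$

**Definition 1.** The *worst-case error* $r_k$ is the least number such that $f(x_k)-f_\star\le r_k\|y_0-x_\star\|^2$ for all $1$-smooth convex $f$, all minimizers $x_\star$, and all $y_0$, in every dimension. The method *settles to $\epsilon$ in $N$ steps* if $r_k\le\epsilon$ for all $k\ge N$.

Requiring accuracy for all $k\ge N$ is the convention of Arjevani & Shamir (2016). Since $f(x_k)\le f(y_k)$, our lower bounds also apply to the query points. We may test a method in a Hilbert space, because restricting $f$ to the span of $y_0,x_\star,g_0,\dots,g_k$ preserves the run up to time $k$.

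### 2.3 Example: Constant Momentum

Nesterov's method with constant momentum $\beta$ has $h_k=(1-\beta^{k+1})/(1-\beta)$. Run it on $f(y)=\frac12y_+^2$ from $y_0=1$. The first gradient is $1$ and all later gradients vanish, so the iterates coast to $-\beta/(1-\beta)$.

The weights that accelerate progress along a gentle slope thus also turn the first gradient into a large overshoot. A time-varying method avoids this by starting with strong damping. We will show that a time-invariant method must instead spend time dissipating the energy of the overshoot.

## 3. Dissipativity for a Prescribed Accuracy

Translate so that $y_0=0$, and let $R=\|x_\star\|$. For $0<\rho<1$, set $x_{-1}=v_{-1}=0$ and iterate
$$y_k=\rho^2x_{k-1}+2\rho v_{k-1},\qquad x_k=y_k-g_k,\qquad v_k=\rho v_{k-1}-g_k. \tag{5}$$
Here $G(w)=\frac{1+\rho w}{(1-\rho w)(1-\rho^2w)}$, so the weights are nonnegative. With $m=(1-\rho)^2$, this is the triple momentum method applied to $f(y)+\frac{m}{2(1-m)}\|y\|^2$.

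Let $\bar y$ minimize the regularized function, with associated $\bar g,\bar x,\bar\nu$. Then $\bar g=-m\bar x$, and $\bar v=(1-\rho)\bar x$ completes a fixed point of (5). Tildes denote deviations from it. By (1),
$$E_k=\nu_k-\bar\nu-\langle\bar g,\tilde x_k\rangle\ge0 .$$
This quantity plays the role of the hidden energy of Hu & Lessard. The next lemma is a form of the Lyapunov argument of Cyrus et al. (2018).

**Lemma 2.** *The function $\mathcal V_k=E_k+\|\tilde v_k\|^2$ satisfies $\mathcal V_k\le\rho^2\mathcal V_{k-1}$ for $k\ge1$.*

*Proof.* By (1), $E_k\le\langle\tilde g_k,\tilde x_k\rangle$ and $E_k-E_{k-1}\le\langle\tilde g_k,\tilde x_k-\tilde x_{k-1}\rangle$. Combining these with weights $1-\rho^2$ and $\rho^2$ gives the supply rate bound
$$E_k-\rho^2E_{k-1}\le\langle\tilde g_k,\tilde x_k-\rho^2\tilde x_{k-1}\rangle .$$
By (5), the right side equals $\langle\rho\tilde v_{k-1}-\tilde v_k,\rho\tilde v_{k-1}+\tilde v_k\rangle=\rho^2\|\tilde v_{k-1}\|^2-\|\tilde v_k\|^2$. ∎

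**Theorem 3.** *Method (5) satisfies $\sqrt{r_k}\le\frac{1-\rho}2+5\rho^k$. For a suitable $\rho$, it settles to $\epsilon$ in $(\frac14+o(1))\epsilon^{-1/2}\log(1/\epsilon)$ steps.*

*Proof.* By (1),
$$0\le\bar\nu\le\langle\bar g,\bar x-x_\star\rangle=m\big(\langle\bar x,x_\star\rangle-\|\bar x\|^2\big).$$
Hence $\|\bar x\|\le R$ and $\bar\nu\le mR^2/4$.

Next, $E_0\le\frac14\|\tilde g_0+\tilde x_0\|^2=\frac14\|\bar y\|^2\le R^2/4$, and $\|\tilde v_0\|,\|\tilde x_0\|\le2R$. Lemma 2 gives $\sqrt{\mathcal V_k}\le\frac52R\rho^k$. Induction on $\tilde x_k=\rho^2\tilde x_{k-1}+\tilde v_k+\rho\tilde v_{k-1}$ gives $\|\tilde x_k\|\le5R\rho^k/(1-\rho)$. Therefore
$$\nu_k=\bar\nu+\langle\bar g,\tilde x_k\rangle+E_k\le\Big(\frac{1-\rho}{2}+5\rho^k\Big)^2R^2 .$$

For the last claim, take $1-\rho=2(1-\delta)\sqrt\epsilon$ with $\delta=1/\log(1/\epsilon)$, and solve $5\rho^k\le\delta\sqrt\epsilon$. ∎

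## 4. A Lower Bound for All Time-Invariant Methods

### 4.1 Constraints on the Transfer Function

The first lemma is the classical gain-margin argument. See Wu et al. (2024) for its use in optimization.

**Lemma 4.** *If $\{r_k\}$ is bounded, then $G=q^2$, where $q$ is analytic on the unit disk with real coefficients, $q(0)=1$, and $\operatorname{Re}q>0$. In particular, $|h_k|\le4(k+1)$.*

*Proof.* For $\lambda>0$, run the method on $\frac{\lambda}{2(1+\lambda)}y^2$ from $y_0=1$. Then $g_k=\lambda x_k$, so $X(w)=\sum x_kw^k$ satisfies $(1+\lambda G)X=1/(1-w)$. The $x_k$ are bounded, so $X$ is analytic on the disk.

Thus $G$ is meromorphic there and omits every value $-1/\lambda$. By the open mapping theorem it also omits $0$ and $\infty$. Let $q$ be its principal square root. By (2), $|q_j|\le2$, which gives the bound on $h_k$. ∎

Next, an accurate method must have a large gain at low frequency.

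**Lemma 5.** *If a method settles to $\epsilon$ in $N$ steps, then for $0<w<1$,*
$$4\epsilon\,G(w)\ge1-2\epsilon-2(1-w)N(1+8\epsilon N^2).$$

*Proof.* Use the Huber function $f(y)=\max_{|g|\le2\epsilon}(gy-g^2/2)$ and $y_0=1$. For $k\ge N$, we have $2\epsilon x_k-2\epsilon^2\le\epsilon$, so $x_k\le\frac12+\epsilon$. For $k<N$, Lemma 4 gives $x_k\le1+8\epsilon N^2$. Since $G(w)>0$ and $|g_k|\le2\epsilon$,
$$1-2\epsilon G(w)\le(1-w)\sum_kw^kx_k\le\tfrac12+\epsilon+(1-w)N(1+8\epsilon N^2).\qquad∎$$

For a large integer time scale $\tau$, define
$$w_\tau=1-\frac1{\tau\log^4\tau}.$$
If $\epsilon$ is of order $\tau^{-2}$ and $N=O(\tau\log\tau)$, Lemma 5 gives
$$H(w_\tau)\ge\frac{1-o(1)}{4\epsilon}. \tag{6}$$

### 4.2 A One-Sided Force

Let $u$ be a unit vector, let $0<\delta\le\frac14$, and let $0\preceq\Lambda\preceq(1-2\delta)I$. Consider
$$f(y)=\tfrac12\langle y,\Lambda y\rangle+\tfrac\delta2\langle u,y\rangle_+^2,\qquad y_0=u. \tag{7}$$

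**Lemma 6.** *Suppose $\{r_k\}$ is bounded. On (7), we have $f(y_k)\le r_k/\delta^2$, and $Y(w)=\sum y_kw^k$ satisfies*
$$(I+H\Lambda)Y=\Big(\frac1{1-w}-HP\Big)u\qquad(|w|<1). \tag{8}$$
*Here $P(w)=\sum p_kw^k$ has $p_0=\delta$ and $p_k\ge0$.*

*Proof.* The function is $(1-\delta)$-smooth with minimum $f(0)=0$, so $\|\nabla f\|^2\le2(1-\delta)f$. Hence $\sqrt f$ is $\sqrt{(1-\delta)/2}$-Lipschitz, and $\sqrt{f(x_k)}\ge\delta\sqrt{f(y_k)}$. This proves the first claim.

The gradients are therefore bounded, and all the series converge by Lemma 4. Substituting $g_k=\Lambda y_k+p_ku$, with $p_k=\delta\langle u,y_k\rangle_+$, into (4) gives (8). ∎

The method controls the later forces $p_k$, but it cannot make them negative. So it cannot cancel the first impulse, and (6) amplifies that impulse. We now pass the result along a chain in which motion advances one coordinate per step.

**Theorem 7.** *If a time-invariant method settles to $\epsilon$ in $N$ steps, then*
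$$N\ge\Big(\frac18-o(1)\Big)\frac{\log(1/\epsilon)}{\sqrt\epsilon}\qquad(\epsilon\to0),$$
*where the $o(1)$ term does not depend on the method.*

*Proof.* Let $\tau=\lceil1/(2\sqrt\epsilon)\rceil$, so that $\tau\log\tau\sim\frac14\epsilon^{-1/2}\log(1/\epsilon)$. We may assume $N\le\tau\log\tau$. Fix $\delta$. Constants below may depend on it.

Let $Z$ be the right shift on $\ell^2(\mathbb Z)$, and use (7) with
$$\Lambda=\frac{\delta}{\tau^2}I+\frac{1-3\delta}4(2I-Z-Z^{-1}),\qquad u=\frac{e_{1-\tau}+\dots+e_0}{\sqrt\tau}.$$
For an integer $D\ge\tau$, put $\alpha_k=\langle Z^Du,y_k\rangle$ and $A(w)=\sum\alpha_kw^k$. Lemma 6 gives $\|y_k\|=O(1)$ for $k\ge N$. Hence
$$\sum_{k\ge N}|\alpha_k|w_\tau^k=O(\tau\log^4\tau). \tag{9}$$

Suppose $\vartheta$ has positive real part and satisfies
$$(1-3\delta)\sinh^2(\vartheta/2)=\delta\tau^{-2}+1/H(w). \tag{10}$$
Then $I+H\Lambda=\frac{(1-3\delta)H}{4}(2\cosh\vartheta\,I-Z-Z^{-1})$. The inverse of the last factor has entries $e^{-\vartheta|i-j|}/(2\sinh\vartheta)$. So (8) yields
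$$A(w)=\Big(\frac1{(1-w)H}-P\Big)\frac{2}{(1-3\delta)\,\tau\sinh\vartheta}\sum_{i,j=1}^{\tau}e^{-\vartheta(D+i-j)}. \tag{11}$$

Evaluate this at $w_\tau$. By (6), $1/((1-w)H)=o(1)$, while $P\ge\delta$. Also $0<\tau\vartheta\le2c_\delta$ for large $\tau$, where $c_\delta=\sqrt{(1+2\delta)/(1-3\delta)}$. Thus, for some $c>0$,
$$|A(w_\tau)|\ge c\,P(w_\tau)\,\tau^2e^{-2c_\delta D/\tau}. \tag{12}$$

Now take $D=N+\tau$. By induction, $y_k$ is supported on indices at most $k$, so $\alpha_k=0$ for $k<N$. Comparing (9) with (12) gives
$$N\ge(1-o(1))\frac{\tau\log\tau}{2c_\delta}.$$
Finally, $c_\delta\to1$ as $\delta\to0$. ∎

**Remark 8.** The same bound holds if the goal is $\|\nabla f(x_k)\|\le\epsilon R$ for all $k\ge N$. The iterates in Lemma 4 remain bounded, and in Lemma 5 we get $|x_k|\le\epsilon$ for $k\ge N$. In the last proof, strong convexity gives $\|y_k\|\le\|x_k\|/\delta=O(1)$ for $k\ge N$. So the logarithm in Nesterov's (2012) regularization scheme for small gradients is also unavoidable for methods of the form (4).

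## 5. The Sharp Constant

Recovering the missing factor of two requires a function that releases energy more slowly than a quadratic chain.

### 5.1 Storing the Initial Energy

The vectors $a_j$ below form a chain of the type used by Drori & Taylor (2022). We adapt it to the step response and add two vectors that feed the overshoot into it.

**Lemma 9.** *Let $0\le n_0<n$ and $\kappa>0$. Suppose $h_k\ge8\kappa s_k>0$ for $k\le n_0$, and $s_k>4$ for $n_0<k\le n$. Then*
$$r_n\ge\frac{\kappa^2s_n}{4}\prod_{k=n_0+1}^{n}\Big(1-\frac2{\sqrt{s_k}}\Big).$$

*Proof.* Set $B_{n_0+1}=\kappa^2$, then $B_{j+1}=(1-2/\sqrt{s_j})B_j$ for $n_0<j\le n$, and $B_{n+2}=0$. Let $b_j=\sqrt{B_j-B_{j+1}}$.

Take orthonormal vectors $e',e'',e_{n_0+1},\dots,e_{n+1}$ and put $d_j=\sum_{i>j}b_ie_i$. Define, in this order,
$$a'=e'-d_{n_0},\qquad a''=\kappa(e''-e')-d_{n_0},\qquad a_j=\frac{B_j+B_{j+1}}{b_j}e_j-d_j\quad(n_0<j\le n+1).$$
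Since $\|d_j\|^2=B_{j+1}$, every vector $a$ that precedes $a_j$ satisfies $\langle a,a_j\rangle=-B_j$. For $j\le n$ we also have
$$\|a_j\|^2+B_j=\frac{2B_j(B_j+B_{j+1})}{b_j^2}\le\frac{4B_j^2}{b_j^2}=s_jb_j^2. \tag{13}$$

Let $\mathcal C$ be the convex hull of these vectors and $0$, and set
$$f(y)=\max_{g\in\mathcal C}\Big(\langle g,y\rangle-\tfrac12\|g\|^2\Big),\qquad y_0=e'+e''.$$
This function is convex, $1$-smooth, and minimized at $0$. Its gradient is the projection onto $\mathcal C$.

Let $\mathcal C_k$ be the convex hull of $a'$, $a''$ and the $a_j$ with $j\le k$. We prove by induction that $g_k\in\mathcal C_k$ for $k\le n$. Provisionally let $g_k$ be the projection of $y_k$ onto $\mathcal C_k$, and let $x_k=y_k-g_k$. Then $g_k$ maximizes $\langle\cdot,x_k\rangle$ over $\mathcal C_k$. It is the true gradient if it also maximizes over $\mathcal C$. By (4),
$$\langle a_j,x_k\rangle=B_js_k>0\qquad\text{for }j>\max(k,n_0). \tag{14}$$
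Since $B_j$ decreases, it suffices to find $a\in\mathcal C_k$ with $\langle a,x_k\rangle\ge B_{\max(k,n_0)+1}s_k$.

*Case $k\le n_0$.* Write $g_i=\theta_ia'+(1-\theta_i)a''$. Projecting $y_0$ gives $\theta_0=\frac{1+\kappa+2\kappa^2}{1+2\kappa+2\kappa^2}\ge\frac12$. We have $\langle a'',y_0\rangle=0$ and $\langle a'',g_i\rangle\le3\kappa^2-\kappa\theta_i$. The weights $h_0,\dots,h_k$ are positive, so
$$\langle a'',x_k\rangle\ge\tfrac\kappa2h_k-3\kappa^2s_k\ge\kappa^2s_k .$$

*Case $k>n_0$.* We have $\langle a_k,g_i\rangle=-B_k$ for $i<k$, and $\langle a_k,g_k\rangle\le\|a_k\|^2$. By (13),
$$\langle a_k,x_k\rangle\ge B_k(s_k-1)-\|a_k\|^2\ge B_{k+1}s_k .$$

This completes the induction. Finally, $\|a_{n+1}\|^2=B_{n+1}$, so (14) gives $f(x_n)\ge B_{n+1}(s_n-\frac12)\ge B_{n+1}s_n/2$. Divide by $\|y_0\|^2=2$. ∎

### 5.2 The Continuous-Time Limit

Lemma 9 has sign hypotheses. We will show that any method fast enough to contradict our theorems satisfies them.

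Consider a sequence of methods, each with bounded $\{r_k\}$, together with time scales $\tau\to\infty$. The step functions $t\mapsto q_{\lfloor\tau t\rfloor}$ are bounded by $2$. Passing to a subsequence, they converge weak-$*$ in $L^\infty$ to some $Q$ with $|Q|\le2$. Let $\hat Q$ be its Laplace transform. Locally uniformly for $\operatorname{Re}z>0$ and $t\ge0$,
$$\frac{q(e^{-z/\tau})}{\tau}\to\hat Q(z),\qquad \frac{s_{\lfloor\tau t\rfloor}}{\tau^2}\to S(t):=\iint_{t'+t''\le t}Q(t')Q(t'')\,dt'dt''. \tag{15}$$
The second limit holds because tensor products of the step functions also converge weak-$*$. It is locally uniform because $|h_k|\le4(k+1)$.

**Lemma 10.** *Suppose $z\hat Q(z)>1$ for some real $z>0$. Then there are $t_1,c>0$ such that $h_k\ge c(k+1)$ for $k\le t_1\tau$ and all large $\tau$. Hence the first hypothesis of Lemma 9 holds with $n_0=\lfloor t_1\tau\rfloor$ and $\kappa$ a fixed multiple of $1/\tau$.*

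*Proof.* For $w=e^{-z/\tau}$, (2) gives
$$\int\frac{(1-w)^2}{|1-we^{i\varphi}|^2}\,d\mathfrak m=\frac{1-w}{1+w}\,q(w)\to\frac{z\hat Q(z)}2>\frac12 .$$
The integrand is at most $1$, and it is $O(z^2/M^2)$ for $|\varphi|>M/\tau$. So there are $M$ and $\eta>0$ such that $\mathfrak m\{|\varphi|\le M/\tau\}\ge\frac12+\eta$ for large $\tau$.

If $t_1$ is small and $1\le j\le t_1\tau$, then
$$q_j\ge(1+2\eta)\cos(Mt_1)-(1-2\eta)\ge\eta .$$
Hence $h_k\ge\eta^2(k+1)$. The last claim follows from $s_k\le4(k+1)^2$. ∎

### 5.3 Exponential Dissipation Inequalities

Suppose a Lyapunov function satisfies $\mathcal V_k\ge f(x_k)-f_\star$, $\mathcal V_0\le\Gamma^2R^2$, and
$$\mathcal V_{k+1}-\rho^2\mathcal V_k\le(1-\rho^2)\epsilon R^2 .$$
Whatever the form of $\mathcal V$, it follows that
$$\sqrt{r_k}\le\sqrt\epsilon+\Gamma\rho^k\qquad\text{for all }k. \tag{16}$$
For fixed $\Gamma$ and $\rho$ near $1$, this bound reaches accuracy $(1+o(1))\epsilon$ after $(1+o(1))\frac{\log(1/\epsilon)}{2(1-\rho)}$ steps. Theorem 3 achieves (16) with $1-\rho=2\sqrt\epsilon$. We show that the factor $2$ cannot be increased.

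**Lemma 11.** *Fix $\sigma>1$ and $\Gamma>0$. Suppose the methods of Section 5.2 satisfy $\sqrt{r_k}\le\frac1{2\sigma\tau}+\Gamma e^{-k/\tau}$ for all $k$. Then:*

1. *$z\hat Q(z)>1$ for all large $z$;*
2. *$S(t)>0$ for all $t>0$;*
3. *$S(t)$ converges to a finite limit $S(\infty)\ge\sigma^2$.*

*Proof.* Lemma 6 lets us continue $\hat Q$ to $\operatorname{Re}z>-1$ with positive real part, and (3) then gives the signs. The full argument is in Supplement A. ∎

**Theorem 12.** *Fix $\Gamma>0$ and $\sigma_0>1$. For all sufficiently small $\epsilon$, no time-invariant method satisfies (16) with $0\le\rho\le1-2\sigma_0\sqrt\epsilon$.*

*Proof.* Suppose there are counterexamples with $\epsilon\to0$. With $\tau=\lceil1/(2\sigma_0\sqrt\epsilon)\rceil$, they eventually satisfy the hypothesis of Lemma 11 for any fixed $\sigma\in(1,\sigma_0)$.

By Lemmas 10 and 11, Lemma 9 applies with $n=\lfloor t\tau\rfloor$ for each fixed $t>t_1$ and all large $\tau$. Letting $\tau\to\infty$ gives
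$$\Gamma^2e^{-2t}\ge c\,S(t)\exp\Big(-\int_{t_1}^t\frac{2\,dt'}{\sqrt{S(t')}}\Big),$$
where $c>0$ does not depend on $t$. As $t\to\infty$, the right side is at least $e^{-2t/\sigma-o(t)}$. This contradicts $\sigma>1$. ∎

### 5.4 Nonnegative Weights

If the weights are nonnegative, we need no assumption on the errors before time $N$.

**Lemma 13.** *Fix $0<\gamma<1$ and let $\tau=\lceil1/(2\sqrt\epsilon)\rceil$. Suppose the methods of Section 5.2 have nonnegative weights and settle to $\epsilon$ in $N=\lfloor\gamma\tau\log\tau\rfloor$ steps. Then $z\hat Q(z)>1$ for all large $z$, and $S(\infty)\in[1,\infty]$.*

*Proof.* We compare (12) with a Cauchy estimate for $A$. The full argument is in Supplement B. ∎

**Theorem 14.** *Among time-invariant methods with nonnegative weights, the least number of steps needed to settle to $\epsilon$ is*
$$\Big(\frac14+o(1)\Big)\frac{\log(1/\epsilon)}{\sqrt\epsilon}.$$

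*Proof.* Theorem 3 gives the upper bound. If the lower bound fails, there is a sequence of methods as in Lemma 13. Choose $\gamma'\in(\gamma,1)$.

The step response is nondecreasing. Lemma 10 therefore gives $s_k\ge c\tau^2$ for all $k\ge n_0$. Lemma 13 and (15) give a fixed $t$ such that $s_k\ge(\gamma'\tau)^2$ for all $k\ge t\tau$. Lemma 9 with $n=N$ now yields
$$r_N\ge\tau^{-2\gamma/\gamma'-o(1)} .$$
This contradicts $r_N\le\epsilon=O(\tau^{-2})$. ∎

## 6. Conclusion and Future Work

Time variation in the $O(1/k^2)$ analysis of Hu & Lessard is necessary even when the accuracy is known and memory is unlimited. A time-invariant method accurate to $\epsilon$ needs a low-frequency gain of about $1/(4\epsilon)$. That gain limits its dissipation rate to order $\sqrt\epsilon$, and its first gradient injects energy of order one. Dissipating this energy accounts for the logarithm.

We expect the constant $1/4$ to hold for signed weights without assumption (16), but we have proved only $1/8$ there. Our model starts from rest and measures the error at the query point or after a gradient step. Special initial steps, general output filters, and periodic coefficients remain to be studied. The periodic case would show how much acceleration a finite family of LMIs can provide.

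---

# Supplementary Material

## A. Proof of Lemma 11

**The test function.** Write $w=e^{-z/\tau}$ and $\mathcal H^\tau(z)=H(w)/\tau^2$. Let $z_\tau$ correspond to $w_\tau$, so that $z_\tau\to0$. The methods settle to $(1+o(1))/(2\sigma\tau)^2$ in $\lceil2\tau\log\tau\rceil$ steps. By (6),
$$\mathcal H^\tau(z_\tau)\ge\sigma^2-o(1). \tag{S1}$$

Enumerate the positive rationals as $\lambda_1=1,\lambda_2=2,\lambda_3,\dots$. Apply Lemma 6 with
$$\delta=\tfrac14,\qquad u_n=2^{-n/2},\qquad \Lambda=\operatorname{diag}\big(\min(\lambda_n/\tau^2,\tfrac12)\big)_{n\ge1}.$$
Put $V_n^\tau(z)=-Y_n(w)/(\tau^2u_n)$. For fixed $n$ and large $\tau$, (8) reads
$$(1+\lambda_n\mathcal H^\tau)V_n^\tau=\mathcal H^\tau P-\frac1{\tau^2(1-w)}. \tag{S2}$$

By Lemma 6, the $n$th coordinate of $y_k$ is bounded by $C_n(\tau e^{-k/\tau}+1)$. Split it into two terms bounded by the two summands. The first contributes to $V_n^\tau$ a function that is analytic and locally uniformly bounded on $\operatorname{Re}z>-1$. The second contributes $O(\tau^{-2}/(1-|w|))$. This tends to zero at $z_\tau$ and at each fixed $z$ with $\operatorname{Re}z>0$.

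By Montel's theorem and a diagonal argument, there are functions $V_n$ analytic on $\operatorname{Re}z>-1$ such that, along a subsequence,
$$V_n^\tau(z)\to V_n(z)\quad(\operatorname{Re}z>0),\qquad V_n^\tau(z_\tau)\to V_n(0).$$
Since $P(w_\tau)\ge\frac14$, (S1) and (S2) give $V_n(0)>0$.

**Analytic continuation.** Let $\mathcal H=\hat Q^2$. By (S2), the function $W=(1+\lambda_n\mathcal H)V_n$ does not depend on $n$. In particular,
$$\mathcal H\cdot(2V_2-V_1)=V_1-V_2 .$$
The factor $2V_2-V_1$ is not identically zero, since that would force $V_1\equiv V_2\equiv0$. So $\mathcal H$ and $W$ extend meromorphically to $\operatorname{Re}z>-1$. Moreover $W\not\equiv0$, because $\mathcal H\ge0$ on the positive axis.

The same Möbius map takes $V_1/V_2$ to $\mathcal H$ and $V_1^\tau/V_2^\tau$ to $\mathcal H^\tau$. Hence (S1) gives $\mathcal H(0)\in[\sigma^2,\infty]$. Since $\mathcal H(z)\to0$ as $z\to+\infty$, the function $\mathcal H$ is not constant.

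Suppose $\mathcal H(z_0)\in(-\infty,0)$. By the open mapping theorem, every neighborhood of $z_0$ contains infinitely many points at which some $1+\lambda_n\mathcal H$ vanishes. The function $W$ vanishes at all of them, which is impossible. So $\mathcal H$ omits $(-\infty,0)$, and hence also $0$ and $\infty$. Its principal square root continues $\hat Q$ to $\operatorname{Re}z>-1$ with positive real part.

Apply (3) to $\hat Q(z-1)$. Since $z\hat Q(z)\le2$ for $z>0$, we get $b=0$, and $\mu$ has mass at most $1$. Inverting the Laplace transform gives
$$Q(t)=2e^{-t}\int\cos\omega t\,d\mu\quad\text{a.e.},\qquad \int\frac{d\mu}{1+\omega^2}=\frac{\hat Q(0)}2\ge\frac\sigma2. \tag{S3}$$
Thus $z\hat Q(z)\to2\mu([0,\infty))\ge\sigma$ as $z\to+\infty$, and $S(\infty)=\hat Q(0)^2\ge\sigma^2$. This proves claims 1 and 3.

**Positivity of the step response.** For $x,t\ge0$, we have $\sin x\ge-x/3$ and $te^{-t}\le1-e^{-t}$. Therefore
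$$\int_0^te^{-t'}\cos\omega t'\,dt'=\frac{1-e^{-t}\cos\omega t+\omega e^{-t}\sin\omega t}{1+\omega^2}\ge(1-e^{-t})\Big(\frac{4}{3(1+\omega^2)}-\frac13\Big).$$
Integrating against $2\mu$ and using (S3) gives, for $t>0$,
$$\int_0^tQ>\frac23(1-e^{-t})\ge\frac13\int_0^t|Q| .$$
Hence $\int_0^t(Q_+-2Q_-)>0$. In the definition of $S$, drop the nonnegative term $Q_-(t')Q_-(t'')$ and use symmetry:
$$S(t)\ge\int_0^tQ_+(t')\int_0^{t-t'}(Q_+-2Q_-)(t'')\,dt''\,dt'>0.\qquad∎$$

## B. Proof of Lemma 13

Fix $z,K>0$ and set $\Omega=\frac4Ke^{7+(1+K)z}$. We first prove that $\hat Q\not\equiv0$ and
$$\min_{|\omega|\le\Omega}\operatorname{Re}\frac1{\hat Q(z+i\omega)}\le1+(\gamma+K)z. \tag{S4}$$

**A large coefficient.** Use the function from the proof of Theorem 7, now with $D=\lceil\xi\tau\log\tau\rceil$, where $0<2c_\delta\xi<1$. Write $P_\tau=P(w_\tau)\ge\delta$. Constants may depend on $\delta,\xi,z,K$. By (12),
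$$|A(w_\tau)|\ge cP_\tau\tau^{2-2c_\delta\xi}. \tag{S5}$$

Let $M=\lceil K\tau\rceil$, $J=\lceil\log\tau\rceil$, $n=N+JM$, and
$$\Pi(w)=\Big(\frac{1-w^M}{M(1-w)}\Big)^J .$$
This polynomial has degree at most $JM$ and nonnegative coefficients that sum to $1$. The coefficient of $w^n$ in $\Pi(w)A(w_\tau w)/(1-w)$ is therefore $\sum_k\chi_k\alpha_kw_\tau^k$, where $0\le\chi_k\le1$ and $\chi_k=1$ for $k\le N$. By (9) and (S5), it equals $(1+o(1))A(w_\tau)$.

By Cauchy's formula, the same coefficient is
$$\frac1{2\pi\tau}\int_{-\pi\tau}^{\pi\tau}\frac{\Pi(w)A(w_\tau w)}{(1-w)\,w^n}\,d\omega,\qquad w=e^{-(z+i\omega)/\tau}. \tag{S6}$$
On this circle,
$$|w|^{-n}=\tau^{(\gamma+K)z+o(1)},\qquad |1-w|\ge c/\tau,\qquad |\Pi|\le1,\qquad |P(w_\tau w)|\le P_\tau .$$
Below, $q$, $H$, $\vartheta$ and $A$ are evaluated at $w_\tau w$.

**High frequencies.** For $|\omega|>\Omega$ and large $\tau$, we have $|1-w|\ge|\omega|/(2\tau)$. Hence
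$$|\Pi|\le\Big(\frac4{K\Omega}\Big)^J\le\tau^{-7-(1+K)z}.$$
For $\delta\tau^{-2}\le\lambda\le1$,
$$|1+\lambda H|=\lambda\,\Big|q^2+\frac{1-\lambda}\lambda\Big|\ge\lambda(\operatorname{Re}q)^2\ge c\tau^{-4}.$$
Since $|H|=O(\tau^2)$, (8) gives $|A|=O(\tau^6P_\tau)$. These frequencies contribute $O(P_\tau)$ to (S6), which is negligible compared with (S5).

**Low frequencies.** Put $\psi=\tau/q$. At $\omega=0$, the Herglotz bounds, Harnack's inequality and (6) give $c\le\psi\le C\log^4\tau$.

The points with $|\omega|\le\Omega$ lie within bounded hyperbolic distance of the point with $\omega=0$. By the Schwarz–Pick lemma, on this arc
$$c\le\operatorname{Re}\psi\le|\psi|\le C\operatorname{Re}\psi=O(\log^4\tau).$$
Thus (10) has the solution
$$\tau\vartheta=(2+o(1))\sqrt{\frac{\delta+\psi^2}{1-3\delta}} .$$
Since $\operatorname{Re}\sqrt{\delta+\psi^2}\ge\operatorname{Re}\psi$, we get $\tau\operatorname{Re}\vartheta\ge(2-o(1))\operatorname{Re}\psi$. Formula (11) now gives
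$$|A|\le CP_\tau\,\tau^{\,2-(2\xi-o(1))\operatorname{Re}\psi}.$$

Comparing (S5) with (S6), we obtain
$$(2\xi-o(1))\min_{|\omega|\le\Omega}\operatorname{Re}\psi\le2c_\delta\xi+(\gamma+K)z+o(1).$$
This excludes $\hat Q\equiv0$, which would force $\operatorname{Re}\psi\to\infty$ uniformly on the arc. So $\hat Q$ has no zeros in the right half-plane, and $\psi\to1/\hat Q(z+i\omega)$ uniformly. Letting $\tau\to\infty$, and then $\delta\to0$ and $\xi\to\frac12$, proves (S4).

**The two conclusions.** Apply (3) to $1/\hat Q$. It gives $\operatorname{Re}(1/\hat Q(z+i\omega))\ge bz$, where $b=\lim_{z\to+\infty}1/(z\hat Q(z))$. In (S4), let $z\to\infty$ and then $K\to0$. We obtain $b\le\gamma<1$, which is the first claim.

Nonnegative weights make $S$ nondecreasing, and $\hat Q^2$ is the Laplace transform of $dS$. If $S(\infty)=\infty$, the second claim holds. Otherwise $\hat Q$ tends to $\sqrt{S(\infty)}>0$ as its argument tends to $0$ in the right half-plane. Take $z=K^{-2}$ in (S4) and let $K\to\infty$. Then $\Omega\to0$ and the right side tends to $1$, so $S(\infty)\ge1$. ∎
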